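\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{(M^q/S_q)_{\mathrm{reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}

\title[Asymptotic normality of polymeans]{An Elementary Proof of the Asymptotic Normality of Polymeans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Polymeans are a common generalization of Fr\'echet $p$-means and $k$-means. Harms, Michor, Pennec, and Sommer derived their asymptotic normality on Riemannian manifolds from a general limit theorem, which rests on bracketing entropy and chaining. The present paper gives a short, self-contained proof. One elementary inequality, obtained by replacing Lipschitz functions with linear ones, reduces the problem to the classical central limit theorem. No covering argument and no preliminary rate of convergence are needed.

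We also show that the moment condition of order $2p-2$, which is automatic for $p\le2$ and implicit in the original proof for $p>2$, is necessary. The proof therefore covers every case in which the original statement is true.
\end{abstract}

\maketitle

\section{Introduction}

Data on a Riemannian manifold $M$ are often summarized by $q$ centers, chosen to minimize the average $p$-th power of the distance from an observation to its nearest center. For $q=1$ one obtains the Fr\'echet $p$-means, including the median, and for $p=2$ the centers of $k$-means clustering. Harms, Michor, Pennec, and Sommer \cite{HMPS} call these summaries \emph{unweighted $q$-means} and view them as points of the sample space $M^q/S_q$. Their study of this space culminates in the theorem that empirical unweighted $q$-means are asymptotically normal \cite[Theorem~7.6]{HMPS}.

This paper proves that theorem from first principles. The difficulty is that the loss is not smooth. It has singularities at the centers, at their cut loci, and at the boundaries between clusters. These sets are assumed to be null, but observations may fall arbitrarily close to them. Thus, there need not be any fixed neighborhood of the population mean on which the empirical loss is differentiable.

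\subsection{Background}

The central limit theorem for Euclidean $k$-means is due to Pollard \cite{Pollard}, who proved it with empirical process theory. The proof in \cite{HMPS} is an application of a theorem of Eltzner and Huckemann \cite[Theorem~11]{EH}, which adapts the limit theorem for Lipschitz M-estimators in \cite[Theorem~5.23]{vdV}. The work in this approach lies in two auxiliary results. The first obtains the rate $n^{-1/2}$ by decomposing the parameter space into dyadic shells \cite[5.52 and 5.53]{vdV}. The second controls the Taylor remainder uniformly on that scale, using a functional central limit theorem for classes which vary with $n$ \cite[19.28 and 19.31]{vdV}. Both depend on a maximal inequality under bracketing entropy, which is proved by chaining, truncation, and Bernstein's inequality.

Recent work on the case $q=1$, $p=2$ uses the same tools. Hotz, Le, and Wood \cite{HLW} treat mass near the cut locus by a Donsker argument. Pal \cite{Pal} shortens their proof by invoking \cite[Theorem~5.23]{vdV} and points out that bracketing estimates are still needed within that theorem. Nakabayashi \cite{Nak} combines bracketing with semiconcavity to reach degenerate Hessians. More elementary proofs are known when the loss is smooth on a fixed neighborhood \cite{BP} or convex \cite{Brunel,HP}. In general, the loss defining polymeans is neither.

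The devices used here come from learning theory. Lemma~\ref{lem:one} and its iteration are Maurer's proof of the vector contraction inequality \cite{Maurer}, with a convenient choice of random vector. That proof extends the argument of Meir and Zhang \cite{MZ} for the contraction principle of Ledoux and Talagrand \cite{LT}, and Maurer applies it to risk bounds for $k$-means. Localization by a quadratic penalty is the idea behind the offset complexities of Liang, Rakhlin, and Sridharan \cite{LRS}. Symmetrization is classical, as is the comparison of an estimator with the minimizer of a quadratic approximation \cite{Pollard,vdV}. Our contribution is to apply contraction and penalty together to the \emph{Taylor remainder} of the loss. The Lipschitz constant of the remainder tends to zero on small balls, and so a single estimate yields both the rate and the limit law.

\subsection{Overview and results}

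Section~\ref{sec:local} states the hypotheses and shows that the remainder has a small Lipschitz constant; see \ref{lem:rem}. Section~\ref{sec:sums} bounds the penalized supremum of a sum of independent centered Lipschitz functions; see \ref{lem:max}. The summands are replaced one by one with linear functions, after which the supremum is bounded by completing a square. This takes the place of all the empirical process theory listed above. Asymptotic normality follows in Section~\ref{sec:clt} by comparing the values of the empirical loss at two points; see \ref{thm:clt}. Besides elementary integration theory, the proof uses only the central limit theorem for independent, identically distributed vectors and the smoothness of the distance away from the cut locus.

The original statement needs one correction. It is made for distributions with a finite moment of order $p$, whereas the limiting covariance involves the moment of order $2p-2$. For $p\le2$ or compact $M$ this makes no difference. For $p>2$ the higher moment is required by the result invoked in \cite{HMPS}; see \cite[Assumption~4(ii)]{EH}. We prove in \ref{thm:nec} that asymptotic normality fails whenever this moment is infinite, and we show in \ref{ex:tails} that this can happen. Hence, under the hypotheses of \cite[Theorem~7.6]{HMPS}, \emph{unweighted $q$-means are asymptotically normal if and only if the moment of order $2p-2$ is finite}. The two lemmas in the appendix serve only the ``only if'' part.

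\subsection{Open problems and future work}

For almost every observation, the loss defining polymeans is continuously differentiable near the population mean, on a neighborhood which depends on the observation. Our proof uses this property. The abstract results in \cite{EH,vdV} ask only for differentiability at one point, and \cite{EH} also covers smeary means. We do not reprove them in that generality. It would be interesting to see how much of the smeary theory can be recovered with penalties of higher order.

\section{Polymeans in local coordinates}\label{sec:local}

Throughout the paper, $M$ is a complete connected finite-dimensional Riemannian manifold with distance $d$, and $p\in[1,\infty)$ and $q\in\mathbb N_{>0}$ are fixed. The observations $x_1,x_2,\dots$ are independent with common law $P$, and $d(\cdot,o)^p$ is $P$-integrable for some, hence every, $o\in M$. We put $P_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ and abbreviate $\int f(x,z)\,P(\mathrm dx)$ by $Pf(z)$, and likewise for $P_n$.

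We use the following textbook facts \cite{Sakai}. The cut locus $\Cut(x)$ is closed, and $y\in\Cut(x)$ if and only if $x\in\Cut(y)$. The function $d(x,\cdot)$ is smooth with unit gradient outside $\{x\}\cup\Cut(x)$, and $d^2$ is smooth near the diagonal of $M\times M$.

\begin{definition}[Unweighted $q$-means {\cite[5.8 and 7.6]{HMPS}}]
Let $\pi\colon M^q\to M^q/S_q$ be the quotient by permutations, and let $\Reg$ be the manifold of unordered $q$-tuples of distinct points. Define the \emph{loss}
\[
\rho\colon M\times\Reg\to\R,\qquad \rho\big(x,\pi(y_1,\dots,y_q)\big)=\min_j d(x,y_j)^p.
\]
An \emph{unweighted $q$-mean} of $P$ or $P_n$ is a minimizer of $P\rho$ or $P_n\rho$, respectively.
\end{definition}

Fix an unweighted $q$-mean $\bar z_0=\pi(a_1,\dots,a_q)$ of $P$ and any chart $u\colon U\to\R^m$ of $\Reg$ with $u(\bar z_0)=0$, where $m=q\dim M$. We write $\rho(x,z)$ for $\rho(x,u^{-1}(z))$, and $B_\delta$ for the closed ball of radius $\delta$ about $0\in\R^m$. On a sufficiently small ball $B=B_{\delta_0}$ we have $u^{-1}(z)=\pi(y_1(z),\dots,y_q(z))$ for smooth maps $y_j$ with $y_j(0)=a_j$.

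\begin{definition}[Regularity conditions]\label{def:cond}
We consider the following conditions:
\begin{enumerate}
\item[(A)] $P$-almost every $x$ has a single nearest center $a_j$, and $x\notin\{a_j\}\cup\Cut(a_j)$.
\item[(B)] $P\rho(z)=P\rho(0)+\frac12\ip{Hz}{z}+o(|z|^2)$ as $z\to0$, for a symmetric positive definite matrix $H$.
\item[(C)] $\bar z_1,\bar z_2,\dots$ are measurably selected unweighted $q$-means of $P_1,P_2,\dots$, which converge to $\bar z_0$ in probability.
\end{enumerate}
We set $z_n=u(\bar z_n)$ if $\bar z_n\in U$ and $z_n=0$ otherwise. The sequence $\bar z_n$ is \emph{asymptotically normal} if $\sqrt n\,z_n$ converges in law to a centered normal distribution.
\end{definition}

These conditions hold under the hypotheses of \cite[Theorem~7.6]{HMPS}. Indeed, (A) follows from condition~(1) there, and (C) is assumed in the statement. Condition~(2) there asks for a non-degenerate Hessian of $P\rho$ at the minimizer $\bar z_0$, which gives (B). Uniqueness of $\bar z_0$ will not be needed.

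\begin{lemma}[Taylor remainder]\label{lem:rem}
Assume \textup{(A)} and \textup{(B)}. Then
\[
\rho(x,z)=\rho(x,0)+\ip{g(x)}{z}+r(x,z),\qquad x\in M,\ z\in B,
\]
where $g(x)$ is the gradient of $\rho(x,\cdot)$ at $0$ for $P$-almost every $x$, and $Pg=0$. The Lipschitz constant $\ell_\delta(x)$ of $r(x,\cdot)$ on $B_\delta\subseteq B$ tends to zero with $\delta$ for $P$-almost every $x$. Moreover, there is a constant $C$ such that
\[
|g|\le L,\qquad \ell_\delta\le 2L,\qquad\text{where }L(x)\coloneqq C\big(1+d(x,a_1)\big)^{p-1}.
\]
\end{lemma}

\begin{proof}
The maps $y_j$ are Lipschitz on $B$, and $|s^p-t^p|\le p\max\{s,t\}^{p-1}|s-t|$ for $s,t\ge0$. Hence, for a suitable $C$, the functions $d(x,y_j(\cdot))^p$ are $L(x)$-Lipschitz on $B$, and so is their minimum $\rho(x,\cdot)$.

Let $x$ and $a_j$ be as in (A). Near $z=0$ we have $\rho(x,z)=d(x,y_j(z))^p$, which is smooth there because $a_j\notin\{x\}\cup\Cut(x)$. Let $g(x)$ be its gradient at $0$. Then $r(x,\cdot)$ is smooth near $0$ with vanishing gradient at $0$, and so $\ell_\delta(x)\to0$. On the exceptional null set put $g=0$. The bounds on $g$ and $\ell_\delta$ follow from the Lipschitz bound on $\rho$. As $PL<\infty$, dominated convergence gives $|Pr(z)|\le|z|\,P\ell_{|z|}=o(|z|)$. Thus, $Pg$ is the gradient of $P\rho$ at $0$, which vanishes by (B).
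\end{proof}

All suprema in this paper, including the one defining $\ell_\delta$, can be restricted to countable dense sets and are therefore measurable.

\section{Sums of random Lipschitz functions}\label{sec:sums}

Throughout this section, $B\subset\R^m$ is any closed ball about $0$, suprema are taken over $B$, and $\eta$ is uniformly distributed on the $2m$ vectors $\pm me_1,\dots,\pm me_m$. Thus, $\eta$ is symmetric, $|\eta|=m$, and
\[
\E|\ip{\eta}{v}|=|v_1|+\dots+|v_m|\ge|v|,\qquad v\in\R^m.
\]
The first lemma says that a Lipschitz function with a random sign raises a supremum, on average, no more than a random linear function does.

\begin{lemma}[Comparison with linear functions, after \cite{Maurer}]\label{lem:one}
If $A\colon B\to\R$ is continuous and $h\colon B\to\R$ is $b$-Lipschitz, then
\[
\tfrac12\sup(A+h)+\tfrac12\sup(A-h)\le\E\sup\big(A+b\ip{\eta}{\cdot}\big).
\]
\end{lemma}

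\begin{proof}
Twice the left-hand side equals
\[
\sup_{z,w}\big(A(z)+A(w)+h(z)-h(w)\big)
\le\E\sup_{z,w}\big(A(z)+A(w)+b|\ip{\eta}{z-w}|\big).
\]
The absolute value can be dropped because $z$ and $w$ may be interchanged. The last supremum then splits into $\sup(A+b\ip{\eta}{\cdot})+\sup(A-b\ip{\eta}{\cdot})$, and these two terms have the same expectation.
\end{proof}

\begin{lemma}[Penalized suprema]\label{lem:max}
Let $f\colon M\times B\to\R$ be measurable with $f(x,0)=0$, and let $f(x,\cdot)$ be $\ell(x)$-Lipschitz for some $\ell\in L^2(P)$. Then, for all $n\ge1$ and $\ep>0$,
\[
\E\sup_z\, n\big((P_n-P)f(z)-\ep|z|^2\big)\le\frac{m^2P\ell^2}{\ep}.
\]
\end{lemma}

\begin{proof}
Take copies $x_i'$ of $x_i$ and $\eta_i$ of $\eta$, independent of each other and of the observations. Put $h_i=f(x_i,\cdot)-f(x_i',\cdot)$ and $b_i=\ell(x_i)+\ell(x_i')$, so that $h_i$ is $b_i$-Lipschitz. We claim that
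\begin{align*}
\E\sup_z\, n\big((P_n-P)f(z)-\ep|z|^2\big)
&\le\E\sup_z\Big(\sum_{i=1}^nh_i(z)-n\ep|z|^2\Big)\\
&\le\E\sup_z\Big(\sum_{i=1}^nb_i\ip{\eta_i}{z}-n\ep|z|^2\Big)
\le\frac1{4n\ep}\,\E\Big|\sum_{i=1}^nb_i\eta_i\Big|^2.
\end{align*}
The first inequality is Jensen's, applied to the $x_i'$, and the third follows by completing the square. For the second, let
\[
A_i(z)=\sum_{k<i}b_k\ip{\eta_k}{z}+\sum_{k>i}h_k(z)-n\ep|z|^2.
\]
Interchanging $x_i$ and $x_i'$ reverses the sign of $h_i$ and leaves $A_i$ unchanged. Hence, by Lemma~\ref{lem:one} applied conditionally on all variables except $\eta_i$,
\[
\E\sup(A_i+h_i)=\E\big[\tfrac12\sup(A_i+h_i)+\tfrac12\sup(A_i-h_i)\big]
\le\E\sup\big(A_i+b_i\ip{\eta_i}{\cdot}\big).
\]
Using this successively for $i=1,\dots,n$ proves the claim. Finally, the vectors $b_i\eta_i$ are independent and centered, so $\E|\sum_ib_i\eta_i|^2=nm^2\,\E b_1^2\le4nm^2P\ell^2$.
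\end{proof}

\section{Asymptotic normality of polymeans}\label{sec:clt}

Throughout this section, we use the notation of Section~\ref{sec:local} and put $w_n\coloneqq-P_ng$. The moment condition discussed in the introduction is
\begin{equation}\label{eq:mom}\tag{M}
\int_Md(x,a_1)^{2p-2}\,P(\mathrm dx)<\infty.
\end{equation}
It always holds for $p\le2$, since then $2p-2\le p$.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Assume \textup{(A)--(C)} and, if $p>2$, also \eqref{eq:mom}. Then
\[
\sqrt n\,z_n=-H^{-1}\frac1{\sqrt n}\sum_{i=1}^ng(x_i)+o_{\mathbb P}(1).
\]
In particular, $\sqrt n\,z_n$ converges in law to $\mathcal N\big(0,H^{-1}\Cov[g(x_1)]H^{-1}\big)$.
\end{theorem}

\begin{proof}
The statement is invariant under linear changes of the chart, so we may assume that $H$ is the identity. By \eqref{eq:mom} we have $PL^2<\infty$. Therefore, Lemma~\ref{lem:rem} gives $n\,\E|w_n|^2=P|g|^2<\infty$ and, by dominated convergence, $P\ell_\delta^2\to0$ as $\delta\to0$. Since $Pg=0$, condition (B) says that $R(z)\coloneqq Pr(z)-\frac12|z|^2$ is $o(|z|^2)$. By the definitions of $r$ and $R$,
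\begin{equation}\label{eq:exp}
P_n\rho(z)-P_n\rho(0)=\tfrac12|z-w_n|^2-\tfrac12|w_n|^2+(P_n-P)r(z)+R(z).
\end{equation}

Let $0<\ep\le\frac1{16}$. Choose $\delta>0$ so small that $m^2P\ell_\delta^2\le\ep^2$ and $|R(z)|\le\ep|z|^2$ on $B_\delta$. By Lemma~\ref{lem:max}, the non-negative random variables
\[
T_n^\pm\coloneqq\sup_{z\in B_\delta}n\big(\pm(P_n-P)r(z)-\ep|z|^2\big)
\]
satisfy $\E T_n^\pm\le\ep$. The event $E_n$ that $\bar z_n\in U$ and $z_n,w_n\in B_\delta$ has probability tending to one. On this event $P_n\rho(z_n)\le P_n\rho(w_n)$, and so \eqref{eq:exp} gives
\begin{align*}
\tfrac n2|z_n-w_n|^2
&\le T_n^++T_n^-+2\ep n\big(|z_n|^2+|w_n|^2\big)\\
&\le T_n^++T_n^-+\tfrac n4|z_n-w_n|^2+6\ep n|w_n|^2,
\end{align*}
where we used $|z_n|^2\le2|z_n-w_n|^2+2|w_n|^2$. Rearranging and taking expectations yields
\[
\E\big[n|z_n-w_n|^2\,\mathbf 1_{E_n}\big]\le\ep\,\big(8+24P|g|^2\big).
\]
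By Markov's inequality, $\limsup_n\mathbb P[n|z_n-w_n|^2>t]\le\ep(8+24P|g|^2)/t$ for every $t>0$. As $\ep$ is arbitrarily small, $\sqrt n(z_n-w_n)\to0$ in probability. The classical central limit theorem for $\sqrt n\,w_n$ completes the proof.
\end{proof}

The remainder of the paper shows that no case of asymptotic normality is lost by assuming \eqref{eq:mom}.

\begin{theorem}[Necessity of the moment condition]\label{thm:nec}
Assume \textup{(A)--(C)}. If $\sqrt n\,z_n$ is bounded in probability, and in particular if $\bar z_n$ is asymptotically normal, then \eqref{eq:mom} holds.
\end{theorem}

\begin{proof}
We may assume $p>2$. Write $F=P_n\rho$. By Lemma~\ref{lem:conc}, after shrinking $B$, the function $F-K_n|\cdot|^2$ is concave on $B$, where $K_n\coloneqq P_nK$ is bounded in probability because $PK<\infty$. Almost surely, $F$ has gradient $-w_n$ at $0$. With probability tending to one, $\bar z_n\in U$ and $2z_n\in B$. In this case, concavity gives for all $v\in B$ that
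\[
F(v)\le F(0)-\ip{w_n}{v}+K_n|v|^2,\qquad
F(0)+F(2z_n)\le2F(z_n)+2K_n|z_n|^2.
\]
Adding these inequalities and using $F(v)+F(2z_n)\ge2F(z_n)$, we obtain $\ip{w_n}{v}\le K_n(|v|^2+2|z_n|^2)$. For large $n$ we may maximize over $|v|=n^{-1/2}$, with the result
\[
\sqrt n\,|w_n|\le K_n\big(1+2n|z_n|^2\big).
\]
Thus, $\sqrt n\,w_n$ is bounded in probability, and Lemma~\ref{lem:conv}, applied to each coordinate, shows that $P|g|^2<\infty$. For $x$ and $a_j$ as in (A), the gradient of $d(x,\cdot)^p$ at $a_j$ has length $p\,d(x,a_j)^{p-1}$. Since the differential of each $y_j$ at $0$ is surjective, $|g(x)|\ge c\min_jd(x,a_j)^{p-1}$ almost everywhere for some constant $c>0$. Now \eqref{eq:mom} follows from the triangle inequality.
\end{proof}

\begin{example}[Heavy tails]\label{ex:tails}
A finite moment of order $p$ and conditions \textup{(A)--(C)} do not imply asymptotic normality, even if $M=\mathbb R$ and the population mean is unique.
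\end{example}

\begin{proof}
Let $q=1$ and $p=4$, and let $P$ have density $\frac52(1+|x|)^{-6}$, with variance $\sigma^2$. Its fourth moment is finite, and (A) is clear. As $P\rho(z)=P\rho(0)+6\sigma^2z^2+z^4$, the unique population mean is $0$, and (B) holds. The empirical mean is the zero of the increasing function $z\mapsto\frac1n\sum_i(z-x_i)^3$, which for each $z$ converges almost surely to $z^3+3\sigma^2z$. This gives (C). However, the moment of order $2p-2=6$ is infinite, so Theorem~\ref{thm:nec} rules out asymptotic normality.
\end{proof}

\appendix
\section{}

The following two facts are standard, and proofs are included for completeness. For the first one with $p=2$ and $q=1$, see also \cite[Lemma~VI.1]{Nak}.

\begin{lemma}[Semiconcavity of the loss]\label{lem:conc}
Let $p\ge2$, and let the ball $B$ of Section~\ref{sec:local} be sufficiently small. Then there is a constant multiple $K(x)$ of $(1+d(x,a_1))^{p-1}$ such that $\rho(x,\cdot)-K(x)|\cdot|^2$ is concave on $B$ for every $x\in M$.
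\end{lemma}

\begin{proof}
Minima of concave functions are concave, so it suffices to treat $d(x,y_j(\cdot))^p$ for a single $j$. Let $N$ be the closed ball of radius $2s$ about $a_j$, where $s>0$ is so small that $d^2$ is smooth near $N\times N$. Shrink $B$ so that $d(a_j,y_j(z))\le s$ for $z\in B$. Below, $C$ denotes constants which are independent of $x$ and $z$.

If $x\in N$, then $\varphi=d(x,y_j(\cdot))^2$ satisfies $|\nabla\varphi|^2\le C\varphi$ and $\|\nabla^2\varphi\|\le C$. Hence, the Hessian of $(\varphi+\tau)^{p/2}$ is bounded by $C(\varphi+\tau)^{p/2-1}\le C$, uniformly in $\tau\in(0,1]$. Letting $\tau\to0$ gives the assertion.

If $x\notin N$, then every minimizing geodesic from $x$ to $y_j(z)$ meets the sphere $\Sigma=\{v:d(a_j,v)=2s\}$. Therefore,
\[
d(x,y_j(z))^p=\min_{v\in\Sigma}\big(d(x,v)+d(v,y_j(z))\big)^p.
\]
The functions $d(v,y_j(\cdot))$ take values in $[s,3s]$ and have uniformly bounded first and second derivatives. Thus, each function under the minimum has Hessian bounded by $C(1+d(x,a_1))^{p-1}$, and the assertion follows again.
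\end{proof}

\begin{lemma}[Converse of the central limit theorem]\label{lem:conv}
Let $Y_1,Y_2,\dots$ be independent, identically distributed, integrable real random variables. If $n^{-1/2}\sum_{i=1}^nY_i$ is bounded in probability, then $\E Y_1^2<\infty$.
\end{lemma}

\begin{proof}
Let $\psi(t)=|\E e^{\mathrm itY_1}|^2=\E\cos(t(Y_1-Y_2))$. The characteristic functions of a tight sequence are equicontinuous, so there is $t>0$ with $\psi(t/\sqrt n)^n\ge\frac12$ for all $n$. Then $n(1-\psi(t/\sqrt n))\le\log2$, and Fatou's lemma gives $\frac12t^2\,\E(Y_1-Y_2)^2\le\log2$. By Jensen's inequality, $\E(Y_1-\E Y_1)^2\le\E(Y_1-Y_2)^2<\infty$.
\end{proof}

\end{document}
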